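# THE NORMAL TEST AGAINST TREND IS CONSERVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the usual two-sided normal $p$-value for Kendall's score is at least the exact one whenever it is at most 5%. This holds for arbitrary ties when $n\ge500$, and for $n\ge113$ when no value fills more than two thirds of the sequence. More generally, beyond an absolute number of standard deviations, the tail of every unimodal law with the Lee–Yang property lies below the normal tail.

## 1. Introduction

A trend in a sequence $x_1,\dots,x_n$ is measured by Kendall's score
$$S=\sum_{i<j}\operatorname{sgn}(x_j-x_i).$$
Thus $2\,0\,1\,1\,3$ has $S=6-3=3$. Suppose that $\ell\ge2$ different values ("digits") occur, with multiplicities $n_1,\dots,n_\ell$. In the absence of trend all arrangements are equally likely, and $S$ has mean zero and variance
$$\sigma^2=\frac1{18}\Big(n(n-1)(2n+5)-\sum_k n_k(n_k-1)(2n_k+5)\Big).$$
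The Mann–Kendall test compares $(|S|-1)/\sigma$ with the normal table.

Lindqvist [L] studies $S$ for random digits. He finds its low moments, and in the binary case a product formula and asymptotic normality. He points out that the normal approximation is least satisfactory in the tails, where significance is decided, and he proposes an Edgeworth correction on numerical grounds. General central and local limit theorems are given in [CJZ] and [J]. Thäle and Tuchel [TT] obtain precise deviation estimates when ties are light. For generating polynomials with zeros on the unit circle there are limit theorems [HZ] and Bernstein-type bounds [HST].

These results do not say whether a test performed on a given sample has its nominal level. For that one needs the sign of the error, at a finite $n$ and throughout the tail. We shall determine this sign.

## 2. The Basic Results

Let $\varphi$ be the standard normal density and $Q(z)=\int_z^\infty\varphi$. Let $m$ be the largest sum of some of the $n_k$ that does not exceed $n/2$, and put
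$$V=\frac{m(n-m)}n .$$

**Theorem 1.** *If $n\ge500$ or $V\ge25$, then*
$$\mathsf P(S\ge1+z\sigma)\le Q(z)\qquad\text{for all } z\ge1.95. \tag{1}$$

If every $n_k\le2n/3$, then $m\ge n/3$, so $n\ge113$ suffices. Without ties $n\ge100$ suffices.

Conditioning on the observed values gives a distribution-free statement. *For $n\ge500$ independent observations from any one distribution, the two-sided Mann–Kendall test of nominal level $\alpha\le0.05$ has true level at most $\alpha$.*

The theorem also covers the Mann–Whitney and Jonckheere–Terpstra tests for continuous data. There the digits are the sample labels of the ordered observations. For two samples, $V\ge25$ as soon as both have at least 50 members.

Theorem 1 leaves finitely many patterns of ties undecided. No threshold below $\sqrt3$ is possible, however large $n$ is; see Section 8.

Behind (1) lies a general principle. A symmetric variable $X$ is *of type $L$* (Newman [N]) if
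$$\mathsf E e^{tX}=e^{bt^2}\prod_j(1+a_jt^2),\qquad b\ge0,\quad a_j>0,\quad\sum a_j<\infty .$$
By Hadamard's theorem, a bounded symmetric variable is of type $L$ when its moment generating function has only imaginary zeros. Examples are $S$, weighted sums of independent signs or of independent symmetric uniform variables, and, by the Lee–Yang theorem, positively weighted spin sums in an Ising ferromagnet with zero field.

**Theorem 2.** *There are absolute constants $C$ and $z_0$ with the following properties.*

*(i) If $X$ is of type $L$ with variance $1$, then $\mathsf P(X\ge z)\le(1+C/z^2)\,Q(z)$ for all $z>0$.*

*(ii) If $X$ is also unimodal, then $\mathsf P(X\ge z)\le Q(z)$ for all $z\ge z_0$.*

*(iii) Let $T$ take the values $-d,-d+2,\dots,d$ with positive unimodal probabilities, where $d\ge1$, and let all zeros of $\mathsf E q^{(T+d)/2}$ lie on the unit circle. Then $\mathsf P\big(T\ge1+z\sqrt{\operatorname{Var}T}\big)\le Q(z)$ for all $z\ge z_0$.*

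Part (iii) applies to $S$ for every $n$ and all ties. It also applies to Wilcoxon's signed-rank statistic, since $\prod_{j\le n}(1+q^j)$ is unimodal [S]. We do not compute $C$ and $z_0$.

For type $L$, Newman [N] proved Gaussian domination of the moments and of $\mathsf Ee^{tX}$. The latter gives the tail bound $e^{-z^2/2}$, which loses a factor of order $z$. For sums of independent signs, Pinelis [P] proved (i) with $1+C/z$, thereby settling a conjecture of Efron. For sums of independent uniform variables, He, Tkocz and Wyczesany [HTW] proved the bound $1.346\,Q(z)$ and conjectured the bound $Q(z)$ for $z>1.806\ldots$. Part (ii) gives their inequality with an unspecified absolute threshold. The proofs in [P] and [HTW] use induction over independent summands, which are not available here.

We borrow three devices. Tilting by $z$ rather than by the saddle point is from [P]. Majorants with bounded spectrum go back to Beurling and Selberg; see [V]. Lemma 4 below is a tilted version of the Cauchy estimate in [CJZ, Lemma 4.4].

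Throughout, $U,U_1,U_2,\dots$ are uniform on $[-1,1]$ and independent of everything else. By Khinchin's theorem, a symmetric unimodal variable has the law of $WU$ for some $W\ge0$. We often use
$$\frac{\varphi(z)}{z+1/z}\le Q(z)\le\frac{\varphi(z)}z. \tag{2}$$

## 3. The Generating Function

Let $X$ be of type $L$ with variance $1$. Then $b+\sum a_j=\frac12$, and so
$$M(t)=\mathsf Ee^{tX}=e^{t^2/2}R(t),\qquad R(t)=\prod_jG(a_jt^2),\qquad G(w)=(1+w)e^{-w}.$$
For a given $z>0$ we write
$$a=\max a_j,\qquad\gamma=\tfrac12\sum a_j^2,\qquad B=\gamma z^4,\qquad\lambda=-\log R(z).$$
The fourth cumulant of $X$ is $-24\gamma$.

For $\operatorname{Re}w\ge0$ we have $-\log G(w)=w^2\int_0^1\xi(1+\xi w)^{-1}d\xi$. Its modulus is at most $|w|^2/2$. For $w\ge0$ it is at least $w^2/(2+4w/3)$, by Jensen's inequality. Hence
$$\frac B{1+\frac23az^2}\le\lambda\le B. \tag{3}$$

For all complex $w$ we have $|G(w)|\le e^{|w|^2/2}$ and
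$$|G(w)-1|=\Big|w^2\int_0^1\xi e^{-\xi w}d\xi\Big|\le\tfrac12\sqrt e\,|w|^2e^{|w|^2/2}.$$
Multiplying and telescoping, we get
$$|R(t)|\le e^{\gamma|t|^4},\qquad|R(t)-1|\le\sqrt e\,\gamma|t|^4e^{\gamma|t|^4}. \tag{4}$$

Now let $t=z+iy$ with $|y|\le z$, so that $\operatorname{Re}t^2\ge0$. With $w=a_jz^2$ and $\eta=y/z$,
$$\log\frac{|G(a_jt^2)|}{G(w)}=\frac12\log\Big(1+\frac{2w(w-1)\eta^2+w^2\eta^4}{(1+w)^2}\Big)+w\eta^2\le(6\eta^2+\eta^4)\frac{w^2}{2(1+w)} .$$
Summation over $j$ gives
$$|R(t)|\le\exp\big(-\lambda+7\lambda y^2/z^2\big). \tag{5}$$
Moreover $R'/R=-\sum2a_j^2t^3/(1+a_jt^2)$, and $\arg(1+w)\le\operatorname{Im}w$ in the first quadrant. Therefore
$$|R'(t)/R(t)|\le12B/z,\qquad 0\le-\operatorname{Im}\log R(t)\le4B\qquad(0\le y\le z). \tag{6}$$

We turn to the score. Put $\psi(u)=\sinh u/u$. MacMahon's formula for the inversions of a word (see [CJZ]) reads
$$\mathsf Ee^{uS}=\prod_{j=1}^n\psi(ju)\Big/\prod_{k=1}^\ell\prod_{j=1}^{n_k}\psi(ju). \tag{7}$$
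Thus $S$ is of type $L$. Its values form a progression of step $2$, and its probabilities are unimodal. For $\ell=2$ this is Sylvester's theorem. The general case follows because (7) is a product of binary factors and convolution preserves symmetric unimodality [S]. In particular $S+U$ has a symmetric unimodal density.

Take $X=S/\sigma$ and put $\kappa=\sigma/n$. We claim that for $n\ge100$
$$a=\frac1{\pi^2\kappa^2},\qquad0.01\le\gamma\kappa^2\le0.02005,\qquad\frac V3\le\kappa^2\le\frac V2+\frac16. \tag{8}$$
The first relation holds because the zeros of (7) nearest to the origin are $\pm i\pi/n$.

For the second, let $f(j)=(j+1)(2j+1)/6$ and $g(j)=(3j^2+3j-1)/5$. Expanding (7) gives
$$3\sigma^2=\sum_kn_k\big(f(n)-f(n_k)\big),\qquad180\gamma\sigma^4=\sum_kn_k\big(f(n)g(n)-f(n_k)g(n_k)\big).$$
For $j<n$ we have $0\le g(n)-g(j)\le\frac95(f(n)-f(j))$. So the quotient $60\gamma\sigma^2$ of the two sums lies between $g(n)\ge0.6n^2$ and $g(n)+\frac95f(n-1)\le1.203n^2$.

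Finally, divide the digits into two classes of total sizes $m$ and $n-m$. By (7),
$$S\overset d=S_0+S_1 \tag{9}$$
with independent summands of type $L$, where $S_0$ is the score for the multiplicities $(m,n-m)$. Hence
$$\sigma^2\ge\operatorname{Var}S_0=m(n-m)(n+1)/3\ge Vn^2/3 .$$
If $m\ge n/3$, then $3\kappa^2\le\frac n3+\frac12\le\frac32V+\frac12$. Otherwise one digit occurs $n-m$ times, and $3\kappa^2\le m\le\frac32V$. This proves (8).

## 4. The Far Tail

We prove Theorem 2. Here $C$ denotes various absolute constants. We may assume that $z$ is large and that $\gamma>0$. In place of (ii) we prove the stronger inequality
$$\mathsf P(X\ge z)\le e^{-\lambda/2}Q(z). \tag{10}$$

If $\lambda\ge3\log z$, both (i) and (10) follow from $\mathsf P(X\ge z)\le M(z)e^{-z^2}=e^{-\lambda-z^2/2}$.

So let $\lambda<3\log z$. The numbers $w_j=a_jz^2$ satisfy $\sum w_j^2/(1+w_j)\le2\lambda$. Hence $w_j\le2\lambda+1$ and
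$$B\le2\lambda(1+\lambda). \tag{11}$$
Put $Y=1/(4\sqrt\gamma)=z^2/(4\sqrt B)$, so that $Y\ge z$. Let $t=z+iy$.

For $|y|\le z$, (6) gives $|R(t)-e^{-\lambda}|\le Ce^{-\lambda}(B/z)|y|e^{|y|}$. For $z\le|y|\le Y$, (3) and (4) give $|R(t)-e^{-\lambda}|\le C\gamma y^4e^{y^2/4}$. Since $e^{-\lambda}\ge z^{-3}$, it follows that
$$\int_{-Y}^Y\varphi(y)\,|t|\,|R(t)-e^{-\lambda}|\,dy\le CBe^{-\lambda}. \tag{12}$$

We remove the frequencies $|y|>Y$ by majorization. Let $p_0(u)=1_{u\ge0}$, $p_1(u)=u_+$ and $f_j(u)=p_j(u)e^{-zu}$. Then $f_j=p_j*\mu_j$, where $\mu_j$ is a signed measure on $[0,\infty)$ of total variation at most $3$.

Fix an even real Schwartz function $k$ with integral $1$ and spectrum in $[-1,1]$. The differences $p_j-p_j*k$ decay rapidly, so their moduli are at most
$$K(u)=C\Big(\frac{1-\cos u}{u^2}+\frac{1+\cos u}{(u-\pi)^2}\Big).$$
This function also has spectrum in $[-1,1]$, and $K,K'=O(u^{-2})$. With $k_Y(u)=Yk(Yu)$, define
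$$g_j(u)=(f_j*k_Y)(u)+Y^{-j}\int K\big(Y(u-\xi)\big)\,d|\mu_j|(\xi).$$
Then $g_j\ge f_j$, the spectrum of $g_j$ lies in $[-Y,Y]$, and $\|g_j-f_j\|_1\le CY^{-j-1}$. Thus $\hat g_j(y)=t^{-j-1}+O(Y^{-j-1})$. Also $|g_1|+|g_1'|\le CY^{-2}$ on $(-\infty,-1]$.

The functions
$$F_j(x)=e^{z(x-z)}g_j(x-z)=\frac1{2\pi}\int_{-Y}^Y\hat g_j(y)e^{t(x-z)}dy$$
majorize $p_j(x-z)$. Note that
$$M(t)e^{-zt}=2\pi\varphi(z)\varphi(y)R(t),\qquad Q(z)=\varphi(z)\int_{-\infty}^\infty\varphi(y)\frac z{|t|^2}\,dy. \tag{13}$$
So (12) and (2) yield, for $j=0,1$,
$$\mathsf EF_j^{(j)}(X)=\varphi(z)\int_{-Y}^Y\varphi(y)R(t)\,t^j\hat g_j(y)\,dy\le Q(z)e^{-\lambda}\Big(1+\frac{CB}z+C\Big(\frac{\sqrt B}z\Big)^{j+1}\Big). \tag{14}$$

For $j=0$, (14) and (11) give
$$\mathsf P(X\ge z)\le Q(z)\exp\big(-\lambda/2+C\sqrt\lambda/z\big).$$
The exponent is $O(z^{-2})$ at its maximum over $\lambda$. This proves (i).

If $X=WU$, then
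$$\mathsf P(X\ge z\mid W)=\frac{(W-z)_+}{2W},\qquad\mathsf E\big(F_1'(X)\mid W\big)=\frac{F_1(W)-F_1(-W)}{2W}.$$
For $x\le1$ we have $|F_1(x)|+|F_1'(x)|\le Cz\gamma e^{z-z^2}$. Treating $W\ge1$ and $W<1$ separately, we obtain
$$\mathsf P(X\ge z)\le\mathsf EF_1'(X)+Cz\gamma e^{z-z^2}\le Q(z)e^{-\lambda}(1+CB/z).$$
By (11) this implies (10). Unimodality has reduced the cost of majorization from order $\sqrt B$ to order $B$, and the factor $e^{-\lambda}$ always absorbs that.

For (iii), let $e^{2i\theta_1},\dots,e^{2i\theta_d}$ be the zeros and $v=\operatorname{Var}T$. For real $u$,
$$\mathsf Ee^{uT}=\prod_k\Big(1+\frac{\sinh^2u}{\sin^2\theta_k}\Big)^{1/2},\qquad v=\sum_k\frac1{\sin^2\theta_k}\ge d .$$
Bernoulli's inequality gives $\mathsf Ee^{uT}\le(\cosh u)^v$.

Increasing $z$, we may assume that $1+z\sqrt v$ is a value of $T$. Put
$$\tilde v=v+\tfrac13,\qquad\tilde z=z\sqrt{v/\tilde v},\qquad u=\tilde z/\sqrt{\tilde v}\le d/v\le1 .$$
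Apply (10) to $(T+U)/\sqrt{\tilde v}$ at $\tilde z$. The corresponding $\lambda$ is at least
$$v\big(u^2/2-\log\cosh u\big)\ge vu^4/20\ge3\tilde z^2u^2/80 .$$
On the other hand, (2) gives $\log\big(Q(\tilde z)/Q(z)\big)\le z^2-\tilde z^2\le4u^2/9$. This is at most $\lambda/2$ when $\tilde z\ge5$. Theorem 2 is proved.

## 5. Three Explicit Estimates

Theorem 1 requires numerical constants. We use one estimate for $z\le3.3$, a second for $z\ge3.3$ with $\lambda\le\log z$, and a third for the remaining range. Again $X$ is of type $L$ with variance $1$.

Put $H(z)=(z^3-3z)\varphi(z)$. On $[\sqrt3,\infty)$ this function first increases and then decreases. Its values at the endpoints show that
$$H\ge0.0929\ \text{ on }[1.949,\,2.9],\qquad H\ge0.0448\ \text{ on }[1.949,\,3.3]. \tag{15}$$

**Lemma 1.** *Let $a^2\le\gamma$ and $A_k=\sum a_j^k$. Then*
$$\Big|\frac12-\frac1\pi\int_0^{a^{-1/2}}M(iy)\frac{\sin zy}y\,dy-Q(z)+\gamma H(z)\Big|\le\Delta,$$
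*where*
$$\Delta=\frac4\pi\int_0^\infty u^2e^{-u}\max\Big\{\gamma^2u,\ \frac{A_3+A_4u}3\Big\}\,du .$$

*Proof.* We have
$$Q(z)-\gamma H(z)=\frac12-\frac1\pi\int_0^\infty e^{-y^2/2}(1-\gamma y^4)\frac{\sin zy}y\,dy .$$
For $0\le w\le1$,
$$1-\frac{w^2}2-\frac{w^3}3-\frac{w^4}6\le G(-w)\le e^{-w^2/2}.$$
So for $ay^2\le1$,
$$-\frac{\gamma^2y^8}2\le1-\gamma y^4-R(iy)\le\frac{A_3y^6}3+\frac{A_4y^8}6 .$$
For $ay^2>1$ we have $\gamma y^4\ge1$, and hence $|1-\gamma y^4|\le\gamma^2y^8/2$. Integrate and substitute $u=y^2/2$. ∎

**Lemma 2.** *Let $\gamma\le\frac1{360}$, $a\le\frac38\sqrt\gamma$, $z\ge3.3$ and $\lambda\le\log z$. Then $\gamma z^2\le\frac1{12}$.*

*Let $r=(6\gamma)^{-1/2}$ and $0\le c\le z$. Let $\Gamma$ be the upward path consisting of the chord $\operatorname{Re}t=z$ of the circle $|t|=r$ and the two arcs of that circle on which $c\le\operatorname{Re}t\le z$. If $h$ is continuous and $|h(t)-1|\le\gamma|t|^2/500$ on $\Gamma$, then*
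$$\operatorname{Re}\frac1{2\pi i}\int_\Gamma M(t)h(t)e^{-zt}\frac{dt}t\le Q(z)\Big(1-\frac{\min(B,1)}{25}\Big).$$

*Proof.* By (3),
$$\lambda\ge\frac B{1+\sqrt B/4}. \tag{16}$$
Suppose $\gamma z^2>1/12$. Then $z^2>30$ and $B>z^2/12$, so (16) gives $\lambda>0.76\sqrt z>\log z$, a contradiction. Thus $z\le r/\sqrt2$.

We first take $h=1$. Write $J=Q(z)/\varphi(z)\ge z/(z^2+1)$. By (13), the chord contributes $\varphi(z)\int\varphi(y)\operatorname{Re}(R(t)/t)\,dy$.

*The main term.* Let $N(y)=\exp(-\lambda+7\lambda y^2/z^2)$ and $x=14\lambda/z^2$. We claim that
$$\int_{-\infty}^\infty\varphi(y)N(y)\,dy=e^{-\lambda}(1-x)^{-1/2}\le e^{-0.16\lambda}. \tag{17}$$
With the increasing function $L(x)=-x^{-1}\log(1-x)$, this amounts to $7L(x)/z^2\le0.84$.

If $z^2\ge23.91$, then $x\le14z^{-2}\log z\le0.93$, and $7L(0.93)/23.91<0.84$. Otherwise $\lambda\le z^4/360$ gives $x\le x_0=7z^2/180$, where $x_0\in[0.4235,\,0.93]$. Now $7L(x_0)/z^2=\frac{49}{180}L(x_0)/x_0$ is convex in $x_0$ and is below $0.84$ at both endpoints. This proves (17).

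Let $|y|\le z$. By (5) we have $\operatorname{Re}(R/t)\le N(y)/z$. If $B\le1.17$, more is true. For $y\ge0$ put $\alpha=\arg t\in[0,\pi/4]$ and $\beta=-\operatorname{Im}\log R(t)$. By (6), $0\le\beta\le3\pi/2$, so $\cos(\alpha+\beta)\le\cos\alpha$. Hence $\operatorname{Re}(R/t)\le N(y)z/|t|^2$, and by conjugation the same holds for $y\le0$.

For $|y|\ge z$ we have $N(y)\ge1$. So both bounds remain true there after adding $|R-1|/|t|$. Let $\tau$ be the integral of $\varphi(y)|R-1|/|t|$ over this outer part of the chord.

Since $N$ increases and $z/|t|^2$ decreases with $|y|$, Chebyshev's integral inequality gives $\int\varphi Nz|t|^{-2}\le J\int\varphi N$. The contribution of the chord, divided by $Q(z)$, is therefore at most
$$e^{-0.16\lambda}+\tau/J\quad(B\le1.17),\qquad(1+z^{-2})e^{-0.16\lambda}+\tau/J\quad(B>1.17).$$

*The outer part of the chord.* Put $v=y^2-z^2$ and $k=\frac13-2\gamma z^2\ge\frac16$. Since $|t|^2=2z^2+v\le r^2$, we have
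$$-y^2/2+\gamma|t|^4\le-z^2/2+4B-kv,\qquad|t|^3dy\le(2z^2+v)\,dv/\sqrt2 .$$
So (4) gives
$$\frac\tau J\le\sqrt{\frac e\pi}\;\frac{z^2+1}{z^5}\Big(\frac{2z^2}k+\frac1{k^2}\Big)\,B\,e^{-z^2/2+4B}.$$
Recall that $B\le\min(z^4/360,\ z^2/12)$.

If $B\le1.17$, then $\gamma z^2=\sqrt{\gamma B}$ gives $k\ge0.2193$. Hence $\tau/J\le3.4Be^{-4.12}\le0.056B$.

If $B>1.17$, then $z^2>20.5$. Hence $\tau/J\le3Be^{-\max(5,2B)}\le0.021\min(B,2.5)$.

*The arcs.* Here (4) gives $|M(t)e^{-zt}|\le e^{-r^2/2+\gamma r^4}=e^{-1/(18\gamma)}$, and each arc has angle at most $\pi/4$. Their contribution, divided by $Q(z)$, is at most
$$\tfrac14\sqrt{2\pi}\,(z+1/z)\,e^{z^2/2-1/(18\gamma)}.$$
For fixed $\gamma$, this expression and its quotient by $B$ both increase with $z$. At $z^2=1/(12\gamma)\ge30$ the expression is at most $0.024$, and $B\ge2.5$. So it is always at most $0.01\min(B,2.5)$.

*The factor $h$.* By (5) and (17), restoring $h$ on $|y|\le z$ costs at most $\sqrt2\,\gamma(z^2+1)/500$ relative to $Q(z)$. On the rest of $\Gamma$ it increases the bounds for $\tau$ and for the arcs by a factor of at most $1+1/3000$. The total cost is below $0.001\min(B,1)$.

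*Conclusion.* If $B\le1.17$, then (16) gives $e^{-0.16\lambda}\le1-0.116B$. The total is then at most
$$1-(0.116-0.056-0.01-0.001)B\le1-B/25 .$$
If $B>1.17$, the total is at most
$$1.049\,e^{-0.16\lambda}+0.031\min(B,2.5)+0.001 .$$
Here $\lambda\ge0.92$, and $\lambda\ge1.28$ when $B\ge1.7$. In both ranges, $B\le1.7$ and $B\ge1.7$, the total is below $0.96$. ∎

**Lemma 3.** *Every symmetric unimodal variable $Z$ satisfies*
$$\mathsf P(Z>z)\le\frac{e^{-1-z^2}}{1-e^{-2z^2}}\,\mathsf Ee^{zZ}\qquad(z>0).$$
*If $\gamma\le\frac1{360}$, $z\ge3.3$ and $\lambda>\log z$, then*
$$\frac{e^{-1-z^2}}{1-e^{-2z^2}}\,M(z)\le0.961\,Q(z).$$

*Proof.* For the first assertion it suffices to take $Z=wU$ with $w>z$. Then use $z(w-z)\le e^{z(w-z)-1}$ and $(1-e^{-2z^2})e^{zw}\le2\sinh zw$.

For the second, $z^4/360\ge\lambda>\log z$ forces $z^2>23.9$. By (2), the quotient of the left side by $Q(z)$ is at most $\sqrt{2\pi}\,e^{-1}(1+z^{-2})/(1-e^{-2z^2})<0.961$. ∎

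## 6. Sequences without a Dominant Digit

We now prove Theorem 1. Increasing $z$, we may assume that $s=1+z\sigma$ is a value of $S$.

The case
$$n\ge500,\qquad m^2\le1.36\,n \tag{18}$$
is postponed to Section 7. In all other cases of the theorem,
$$V\ge25,\qquad100\le n\le1.31V^2. \tag{19}$$
This is clear for $n<500$. If $n\ge500$ and $m^2>1.36n$, then $m\ge27$, so $V\ge25$. Moreover either $m\ge n/4$ and $n\le16V/3$, or $m\le4V/3$ and $n<m^2/1.36\le1.31V^2$.

Assume (19) and let $X=S/\sigma$. By (8),
$$a\le0.01216,\qquad a\le\tfrac38\sqrt\gamma,\qquad0.0197/V\le\gamma\le0.00241,\qquad\gamma\sigma^2\ge100 .$$
Summing the inversion formula for the lattice probabilities, we get for every $c>0$
$$\mathsf P(S\ge s)=\frac1{2\pi i}\int_{c-i\pi\sigma/2}^{c+i\pi\sigma/2}M(t)h(t)e^{-zt}\frac{dt}t,\qquad h(t)=\frac1{\psi(t/\sigma)}. \tag{20}$$
For $|t|\le\sigma/2$ we have $|h(t)-1|\le|t|^2/(5\sigma^2)\le\gamma|t|^2/500$. This disc contains both $|t|\le r$ and $|t|\le a^{-1/2}$.

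The distant part of the path is controlled by the binary summand in (9).

**Lemma 4.** *Let $u=x+iv$ with $0\le nx\le1.2$ and $2.62/n\le|v|\le\pi/2$. Then*
$$|\mathsf Ee^{uS_0}|\le\sqrt{8V}\,e^{-0.42V}.$$
*For $x=0$ the constant $0.42$ may be replaced by $0.78$.*

*Proof.* As observed in [L], a binary score is linear in the digits: $S_0=\sum d_jx_j$ with $d_j=2j-n-1$. Let $p=m/n$ and $q=1-p$. The coefficient of $\zeta^m$ in $\prod_j(q+p\zeta e^{ud_j})$ is then
$$\binom nmp^mq^{n-m}\,\mathsf Ee^{uS_0},$$
and $\binom nmp^mq^{n-m}\ge(8V)^{-1/2}$ by [MS, Ch. 10, Lemma 7].

We bound the product on $|\zeta|=1$. Since $\sum d_j=0$, we may multiply the $j$th factor by $e^{-pxd_j}$. The mean of the squared moduli of the factors is then at most
$$q^2\psi(2.4p)+p^2\psi(2.4q)+2pq\rho,\qquad\rho=\Big|\frac{\sinh n\omega}{n\sinh\omega}\Big|,\quad\omega=(q-p)x+iv .$$
The function $(\psi(2.4p)-1)/p^2$ is convex, and its values at $0$ and $1$ have sum below $2.24$. So the mean is at most $1-2pq(1-\rho-1.12pq)$.

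In our range $|\sin nv|\le0.22\,n|\sin v|$ and $n^2\sin^2v\ge6.86$. Put $\xi=(q-p)nx$. Since $\psi(\xi)^2/(\xi^2+6.86)$ increases with $\xi$,
$$\rho^2\le0.22^2+\frac{\sinh^2\xi}{\xi^2+6.86}\le0.05+0.28(q-p)^2 .$$
Thus $\rho\le\rho^2+\frac14\le0.58-1.12pq$, and the mean is at most $1-0.84pq$. For $x=0$ it is at most $1-2pq(1-0.22)$.

The inequality of the arithmetic and geometric means and Cauchy's estimate complete the proof. ∎

We shall also use $|\sinh u|\ge|\sin v|$ and, by (19),
$$\int_{2.62/n}^{\pi/2}\frac{dv}{\sin v}\le\log\frac n{1.31}\le2\log V. \tag{21}$$

**The range $1.95\le z\le3.3$.** Letting $c\to0$ in (20) gives
$$\mathsf P(S\ge s)=\frac12-\frac1\pi\int_0^{\pi\sigma/2}M(iy)h(iy)\frac{\sin zy}y\,dy .$$
By Lemma 4 and (21), the part $y\ge a^{-1/2}=\pi\sigma/n$ contributes at most
$$\frac2\pi\sqrt{8V}\,e^{-0.78V}\log V\le0.0002\gamma .$$
On the remaining part $0\le M(iy)\le e^{-y^2/2}$, so replacing $h$ by $1$ costs at most $0.0007\gamma$.

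In Lemma 1 we have $A_3\le2a\gamma$ and $A_4\le2a^2\gamma\le2\gamma^2$. Hence
$$\Delta\le\frac4\pi\Big(\frac43a+6\gamma\Big)\gamma\le0.0391\gamma .$$
The three errors add up to at most $0.04\gamma$, whereas $\gamma H(z)\ge0.0448\gamma$. This proves (1).

**The range $z\ge3.3$, $\lambda>\log z$.** Apply Lemma 3 to $Z=(S+U)/\sigma$. Since $s\le n^2/2$, we have $z/\sigma\le1/(2\kappa^2)\le0.06$. Thus $\mathsf Ee^{zZ}=M(z)\psi(z/\sigma)\le1.001M(z)$, and (1) follows.

**The range $z\ge3.3$, $\lambda\le\log z$.** We first show that
$$z<1.2\kappa+3.5. \tag{22}$$
Otherwise $z\ge6.96$, and (3) and (8) give
$$\frac\lambda{\sqrt z}\ge\frac{0.01\,z^{7/2}}{(z-3.5)^2/1.44+0.0676z^2}.$$
The right side increases for $z\ge6.96$ and exceeds $0.76$ there. This contradicts $\lambda\le\log z$. From (22) and (8) we get $z+1/z\le1.58\sqrt V$.

Take $c=\min(z,1.2\kappa)$ in (20), and replace the part of the path inside $|t|\le r$ by $\Gamma$. Lemma 2 applies to $\Gamma$.

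On the two remaining segments, $u=t/\sigma$ satisfies $n\operatorname{Re}u\le1.2$ and $n^2|u|^2\ge1/(6\gamma\kappa^2)\ge8.31$. So $n|\operatorname{Im}u|\ge2.62$, and Lemma 4 applies. For the other summand in (9),
$$|\mathsf Ee^{uS_1}|\le\exp\Big(\frac{c^2\operatorname{Var}S_1}{2\sigma^2}\Big)\le\exp\Big(\frac{c^2}2-\frac{Vc^2}{6\kappa^2}\Big).$$
By (21) and (2), the two segments contribute at most $\varepsilon Q(z)$, where
$$\varepsilon=7.15\,V(\log V)\,e^{-0.42V}e^F\le\frac{0.4}V\,e^F,\qquad F=\frac{(z-c)^2}2-\frac{Vc^2}{6\kappa^2}.$$

If $c=z$, then (8) gives $F\le-3.58$. If $c=1.2\kappa$, then $F\le\frac12(z-c)^2-6$, which is at most $\frac18$ by (22). If in the latter case $B\le1$, then $z\le\sqrt{10\kappa}$. So $z-c\le25/12$, and again $F\le-3.58$.

Thus $\varepsilon\le0.019$ in all cases. When $B\le1$ we have $\varepsilon\le0.012/V$, while $B\ge3.3^4\gamma\ge2.3/V$. Therefore $\varepsilon\le\min(B,1)/25$, and Lemma 2 gives (1).

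## 7. Sequences with a Dominant Digit

Assume (18). Then one digit occurs $n-m$ times. We compare $S$ with
$$X_m=\sqrt{3/m}\,(U_1+\dots+U_m),\qquad T_m(z)=\mathsf P(X_m>z).$$

By (7),
$$S+\sum_{i=1}^mc_iU_i\overset d=\sum_{j=n-m+1}^njU_j,$$
where the $c_i$ are positive integers with $c_1=1$ and $\sum c_i\le m(m+1)/2\le z\sigma$. The tail of $S+U_1$ is convex on $[0,\infty)$. So Jensen's inequality gives
$$\mathsf P(S\ge s)=\mathsf P(S+U_1>z\sigma)\le\mathsf P\Big(\sum_{j=n-m+1}^njU_j>z\sigma\Big).$$

Put $b=n-(m-1)/2$ and $\delta=(m+1)^2/(4b^2)$, and pair the weights as $b\pm d$. The density of $(b+d)U_1+(b-d)U_2$ is at most $(1-d^2/b^2)^{-1}$ times that of $b(U_1+U_2)$. The sum of $d^2$ over the pairs is at most $m^3/24$. Also $\sigma^2\ge\operatorname{Var}S_0=mb^2(1-\delta)/3$. Hence
$$\mathsf P(S\ge s)\le\exp\Big(\frac{m^3}{24b^2(1-\delta)}\Big)\,T_m(z'),\qquad z'=z\sqrt{1-\delta}.$$

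Let $m_*=\max(m,26)$ and $\nu=m/(20m_*^2)\le1/520$. By (18), $b\ge0.716\,m_*^2$. So the exponent above is at most $1.63\nu$, and $\delta\le0.41\nu$. In particular $z'\ge1.949$, and by (2)
$$\log\frac{Q(z')}{Q(z)}\le\int_{z'}^z\Big(x+\frac1x\Big)dx\le0.21\,\nu\,(1+z'^2).$$
It therefore remains to prove, for every $m\ge1$, that
$$T_m(z)\le e^{-\omega(z)}Q(z)\quad\text{for }z\ge1.949,\qquad\omega(z)=\nu(1.84+0.21z^2). \tag{23}$$

For $X_m$ the numbers $a_j$ are $3/(m\pi^2k^2)$, $k\ge1$, each taken $m$ times. Thus
$$\gamma=\frac1{20m},\qquad a=\frac3{\pi^2m},\qquad\frac{A_3}3=\frac{80}{21}\gamma^2,\qquad\frac{A_4}3=\frac{160}7\gamma^3,\qquad\nu=\Big(\frac m{m_*}\Big)^2\gamma .$$
In the inversion integral for $T_m$, the part $|y|\ge a^{-1/2}$ of the imaginary axis contributes at most
$$\frac1\pi\int_\pi^\infty\Big|\frac{\sin\xi}\xi\Big|^m\frac{d\xi}\xi\le\frac{0.218^{m-1}}{\pi^2}=:\varepsilon_m .$$

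**Small $m$.** We may assume $z<\sqrt{3m}$, since otherwise $T_m(z)=0$. Comparison with the volume of a simplex gives
$$T_m(z)\le v_m(z):=\frac1{m!}\Big(\frac{m-z\sqrt{m/3}}2\Big)^m .$$
We have $-v_m'/v_m=m/(\sqrt{3m}-z)\ge4z/3$. So by (2), $v_me^\omega/Q$ decreases for $z\ge1.949$. Direct evaluation for each $m$ gives the following table, in which $\omega(z)<0.006$ throughout.

| $m$ | $z$ | largest $v_m(z)$ is below | $Q(z)$ exceeds |
|---|---|---|---|
| $2,\dots,6$ | $1.949$ | $0.02528$ | $0.02564$ |
| $7,\dots,13$ | $2.9$ | $0.00178$ | $0.00186$ |
| $14,\dots,17$ | $3.3$ | $0.00047$ | $0.00048$ |

Hence (23) holds from the tabulated $z$ onwards. The case $m=1$ is trivial.

**Small $z$.** Let $m\ge7$. The maximum in the definition of $\Delta$ is at most
$$\gamma^2\big(3.81+0.164u+0.836(u-4.55)_+\big).$$
Since $\int_0^\infty u^2e^{-u}(u-v)_+\,du=e^{-v}(v^2+4v+6)$, we get $\Delta\le11.5\gamma^2$. By Lemma 1, (23) holds provided that
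$$H(z)\ge\frac{0.575}m+\frac{\varepsilon_m}\gamma+\Big(\frac m{m_*}\Big)^2(1.84+0.21z^2)\,Q(z).$$
For $1.949\le z\le2.9$ the right side is at most
$$0.575/m+0.002+0.068(m/m_*)^2\le0.0922 .$$
For $2.9\le z\le3.3$ and $m\ge14$ it is at most
$$0.575/m+10^{-6}+0.007(m/m_*)^2\le0.0432 .$$
In each case convexity reduces the check to the smallest $m$ and to $m=26$. By (15), inequality (23) holds in both ranges.

**The case $m\ge18$, $z\ge3.3$.** Now $\gamma\le1/360$ and $a\le\frac38\sqrt\gamma$.

If $\lambda>\log z$, Lemma 3 gives $T_m(z)\le0.961\,Q(z)$. This suffices, because $z^2\le3m$ implies $\omega(z)\le0.037$.

If $\lambda\le\log z$, apply Lemma 2 with $c=0$ and $h=1$, and continue $\Gamma$ along the imaginary axis. Since $r>a^{-1/2}$,
$$T_m(z)\le Q(z)\Big(1-\frac{\min(B,1)}{25}\Big)+\varepsilon_m .$$
From $z^2\le1/(12\gamma)=5m/3$ and (2) we get $\varepsilon_m\le0.01\gamma\,Q(z)$. Finally,
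$$\omega(z)+0.01\gamma\le\gamma(1.85+0.21z^2)\le\min(0.035B,\ 0.023).$$
This proves (23) and completes the proof of Theorem 1.

## 8. The Threshold

Some restriction on $z$ is necessary. For sequences without ties $\gamma\sim0.09/n$, and the argument for the first range in Section 6 gives, for fixed $z$,
$$\mathsf P(S\ge1+z\sigma)=Q(z)-\gamma H(z)+O(n^{-3/2}).$$
The remainder includes the effect of rounding to the lattice. Since $H<0$ on $(0,\sqrt3)$, inequality (1) fails at every such $z$ for all large $n$. In particular, the *one-sided* test of nominal level 5%, for which $z=1.645$, exceeds its level for all large $n$.

We have not settled the finitely many patterns with $n<500$ and $V<25$. For them we have only the threshold $z_0$ of Theorem 2. If (1) holds for these too, the constant $1.95$ is almost the best possible. Indeed, for the multiplicities $(3,4)$ we have $\sigma^2=32$, and $s=12$ corresponds to $z=1.9445\ldots$, where
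$$\mathsf P(S\ge12)=\frac1{35}=0.0285\ldots>Q(z)=0.0259\ldots$$
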